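# How Many Reweighings Does Reweighted Least Squares Need? A Tight $d^{1/4}$ Bound for Randomized Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively reweighted least squares (IRLS) alternates between computing the residuals of all $n$ data points and solving a weighted least squares problem in $d$ variables. On sub-Gaussian designs, logarithmically many iterations suffice. On general designs, the known guarantees grow polynomially with the dimension. We prove that such growth is unavoidable. Every randomized algorithm needs $\tilde\Omega(d^{1/4})$ residual computations to approximate $\ell_\infty$ regression or basis pursuit within a constant factor, or to solve $\ell_1$ regression to relative accuracy $1/n$. The bound allows arbitrary weights and unlimited memory and computation. It holds even if polynomially many least squares solves, each to polynomially many digits, are free. For the first two problems we give a matching algorithm with $\tilde O(d^{1/4})$ residual computations, where the previous best bound was $\tilde O(d^{1/3})$.

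## 1 Introduction

Consider $n$ data points $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, with $n$ much larger than $d$, and the task of fitting a linear model under a non-smooth loss. IRLS repeats two steps. The *reweighing* step computes every residual and turns it into a weight. The *least squares* step refits the model with those weights. Many other methods, including interior point methods, have the same form and differ mainly in how they choose weights and working responses.

Mukhoty, Gopakumar, Jain and Kar [1] showed that a stagewise truncation of the weights recovers a model from corrupted responses in $O(\log(1/\epsilon))$ iterations, provided the covariates are sub-Gaussian. For arbitrary covariates, the best known counts are about $d^{1/3}$ for constant accuracy in $\ell_\infty$ regression [4, 5] and about $\sqrt d$ for high accuracy [6]. Could a better weighting rule give a logarithmic count on every design? If not, how many reweighings are needed?

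An answer has to cover randomized algorithms, since the methods that attain these counts use random sketches. It also has to cover weights that depend on the whole history and range over many orders of magnitude.

### 1.1 Our Contributions

We prove an unconditional lower bound of $\tilde\Omega(d^{1/4})$ reweighings for all such algorithms (Theorem 1). To our knowledge, this is the first polynomial lower bound for randomized algorithms that may solve arbitrarily weighted least squares problems. Since $\ell_\infty$ regression is a linear program, the bound applies to linear programming too.

We then show that the exponent $1/4$ is exact for $\ell_\infty$ regression and basis pursuit (Theorem 2). The two bounds match, up to logarithmic factors, for every approximation factor $\kappa\ge2$.

| Paper | Design | Problem | Reweighings |
|---|---|---|---|
| Mukhoty et al. [1] | sub-Gaussian | model recovery | $O(\log(1/\epsilon))$ |
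| Ene, Vladu [3] | arbitrary | $\ell_\infty$, basis pursuit | $\tilde O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ |
| Jambulapati et al. [4] | arbitrary | $\ell_\infty$ | $\tilde O(d^{1/3}\epsilon^{-2/3})$ |
| Lee, Sidford [6] | arbitrary | linear programming | $\tilde O(\sqrt d\log(1/\epsilon))$ |
| **This paper, upper bound** | arbitrary | $\ell_\infty$, basis pursuit | $\tilde O(d^{1/4}\epsilon^{-1/2})$ |
| **This paper, lower bound** | worst case | $\ell_\infty$, basis pursuit, high-accuracy $\ell_1$ | $\tilde\Omega(d^{1/4})$ |

## 2 Related Work

**Reweighting Algorithms.** The exponent $1/3$ originates in the width reduction technique of Christiano et al. [2]. Ene and Vladu [3] obtained it with a simple IRLS scheme, and Lewis weights replace $n$ by $d$ [4, 5]. Adil, Jiang and Kyng [7] describe accelerating linear programming, or ruling this out in a computational model, as a major open problem.

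**Lower Bounds.** The bounds we know of restrict the algorithm in one of three ways. Some concern a specific family, such as path following with a self-concordant barrier [8]. Some concern an abstract oracle for a general convex function, such as the ball oracle [9]. Others allow only matrix-vector products. In the last class, the bounds for matrix games [10] and for packing and covering programs [11] are for deterministic algorithms. The randomized bounds for linear systems [12] no longer apply once a solver is available.

**Techniques We Build On.** Chains of hidden random vectors are a standard source of lower bounds in convex optimization [13, 14]. Our union bound over short transcripts is the description length argument of adaptive data analysis [15]. The vector field in Lemma 6 is the one used for integration by parts in Malliavin calculus. The new step is to spread each link of a chain over a group of points, and to prove that such a group is invisible to both steps of IRLS.

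Our algorithm combines Clarkson's sampling and weight doubling [16] with the energy argument of [2]. The idea of sketching residuals, and removing the dependence on the sketch by rejection sampling, comes from Carmon, Jambulapati, Jin and Sidford [17].

## 3 Notation

The covariates form the matrix $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. The norm $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for a matrix, and $\|\cdot\|_{\rm op}$ is the operator norm. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hide factors polylogarithmic in $n$ and $1/\epsilon$. We assume $n\ge d$ and that $d$ exceeds an absolute constant.

## 4 Problem Formulation

We study three problems.

- **(P1) $\ell_\infty$ regression.** Minimize $\|X^\top w-y\|_\infty$ within a factor $\kappa$.
- **(P2) Basis pursuit.** Minimize $\|\lambda\|_1$ subject to $X\lambda=b$ within a factor $\kappa$.
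- **(P3) $\ell_1$ regression.** Minimize $\|X^\top w-y\|_1$ within a factor $1+1/n$.

**Access Model.** The vectors $y$ and $b$ are known. The matrix $X$ is reached through three kinds of query.

1. A *reweighing query* names $w\in\mathbb R^d$ and receives $X^\top w$ exactly.
2. A *least squares query* names $s,h\in\mathbb R^n$ and a measurable $\{0,1\}$-valued function $f$. It receives the bit $f(X\,\mathrm{diag}(s)X^\top,\,Xh)$.
3. A *point query* names $i\in[n]$ and receives $x_i$ exactly.

We call the last two kinds *side queries*.

**Definition 1.** A $(T,B)$-algorithm is an adaptive randomized algorithm that makes at most $T$ reweighing queries and at most $B$ side queries. Its time and memory are unrestricted.

**What the Model Covers.** Any weighted least squares solution can be obtained to $p$ digits with $O(dp)$ side queries. The whole weighted Gram matrix, or its inverse or Cholesky factor, takes $O(d^2p)$. So an iteration of either algorithm in [1], run with polynomially many digits, costs one reweighing and polynomially many side queries. An interior point step, or a sketch of all leverage scores, costs $\tilde O(1)$ reweighings.

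## 5 Proposed Method

After a change of coordinates (Lemma 7), problems (P1) and (P2) reduce to the following task. We have $m=2n$ vectors $a_i$ of norm at most one, a vector $b$, a target $F$ and a radius $R=\tilde O(\sqrt d)$. We must either find $v$ with $\langle b,v\rangle\ge F$ whose *violations* $\langle a_i,v\rangle-1$ are all small, or certify that no point of norm at most $R$ meets the target with no positive violation.

For a set $W$ of points already read, let $v(W)$ be the shortest vector with $\langle b,v\rangle\ge F$ and $\langle a_i,v\rangle\le1$ for all $i\in W$. The method spends most of its reweighings at the start, on a random sketch. Between later reweighings, it uses the sketch to find many badly violated points, one after another.

**Algorithm 1: Sketched reweighting** (parameters $K$ and $\ell$)

1. Draw a standard Gaussian $G\in\mathbb R^{d\times r}$ with $r=\lceil CK\ell\rceil$. Obtain every $G^\top a_i$ with $r$ reweighing queries.
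2. Set $W=\emptyset$ and $v_0=0$. Give every point weight $1$.
3. For $t=1,\dots,K$:
   - (a) Sample $\lceil CKd\ell\rceil$ points in proportion to their weights and add them to $W$.
   - (b) If $v(W)$ does not exist or has norm above $R$, return *infeasible*. Otherwise put $v=v(W)$ and $\rho=\|v-v_{t-1}\|/\sqrt K+R/K$.
   - (c) Using the sketch, draw $i$ with probability proportional to $\exp(\langle a_i,v\rangle/\rho)$. If its violation exceeds $\rho$, add $i$ to $W$ and go to (b).
   - (d) Put $v_t=v$ and make a reweighing query at $v_t$. Double the weight of every point with positive violation.
4. Return the average of those $v_t$ with $\|v_t-v_{t-1}\|^2\le2R^2/K$.

Step (c) makes no reweighing query. Appendix C gives its implementation.

## 6 Complexity Analysis

**Theorem 1.** *Let $B\ge d$, $n\ge B^{60}$ and $\kappa\ge1$. Suppose a $(T,B)$-algorithm solves (P1), or (P2), with probability at least $1/10$ on every instance with $n$ points in $\mathbb R^d$. Then*
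$$T\ \ge\ \frac16\left(\frac{d}{\kappa^2\log n}\right)^{1/4}-2 .$$
*The same bound, with $\kappa=1$, holds for (P3).*

**Theorem 2.** *For every $\epsilon>0$, problems (P1) and (P2) with $\kappa=1+\epsilon$ can be solved, with probability at least $1-1/n$, using $\tilde O(1+d^{1/4}\epsilon^{-1/2})$ reweighing queries and $\tilde O(d^2+d^{3/2}/\epsilon)$ point queries.*

**Tightness.** Let $B$ be any fixed power of $d$ that is at least $d^3$, and let $n\ge B^{60}$ be polynomial in $d$. For every $\kappa\ge2$, the optimal number of reweighings for (P1) and (P2) is then
$$\tilde\Theta\big(1+d^{1/4}/\sqrt\kappa\big).$$

**Scope.** The lower bound uses tall designs. Some such condition is needed, because $n$ point queries reveal the input. We have not optimized the exponent $60$. The upper bound counts reweighings only. It also solves small quadratic programs and scans its stored sketch, and we claim no improvement in running time.

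### 6.1 Proof Outline: Hiding a Chain in Groups

The hard design is Gaussian except for a few points, which encode a chain of random *keys* $k_0,k_1,\dots$. Only $k_0$ is public. Link $j$ of the chain is the vector $k_{j-1}-k_j$. The optimal value changes by a large factor depending on whether a final link closes the chain.

It does not suffice to store each link in one data point. Consecutive links would be strongly correlated, so a few random reweighing queries would expose them all. We instead store each link as the normalized sum of a hidden group of about $T$ points.

The main lemma says that such a group is invisible until the algorithm makes a reweighing query correlated with its sum. Its proof has three parts.

- The residuals show only $T$ coordinates of each point. In these coordinates, many ordinary groups have nearly the same sum as the planted one (Lemma 5).
- Least squares queries see the other coordinates through weighted moments. The effect of the planted group on these moments can be cancelled by a tiny motion of the other points (Lemma 6).
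- Both statements fail with such small probability that we can take a union bound over all possible records of the side queries.

It follows that each reweighing advances by at most one link. A closed chain represents $k_0$ with $\ell_1$ cost about $T^{3/2}$, while an open chain forces a cost of about $\sqrt{d/T}$. These differ as long as $T\ll d^{1/4}$. Complete proofs are in the appendices.

## 7 Conclusion and Future Work

No weighting rule, randomized or not, extends the logarithmic iteration count known for sub-Gaussian designs to all designs. For constant-factor $\ell_\infty$ regression and basis pursuit, the number of reweighings needed is $d^{1/4}$ up to logarithms.

Three questions remain open. At high accuracy, the answer lies between $d^{1/4}$ and $\sqrt d$. If every least squares solve is charged as well, the answer at constant accuracy lies between $d^{1/4}$ and $d^{1/3}$. Finally, our proof says nothing about designs with $n=O(d)$.

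## A Supporting Results

Besides the usual concentration inequalities, we use the following facts.

**(F1)** [18] If $p$ is a polynomial of degree at most two in independent standard Gaussians, then $\Pr\big(|p-\mathbb Ep|>t\sqrt{\operatorname{Var}p}\big)\le Ce^{-ct}$.

**(F2)** [19] An $N\times k$ standard Gaussian matrix has least singular value at least $\sqrt N-\sqrt k-t$, with probability at least $1-2e^{-ct^2}$.

**(F3)** [20] Given $c_1,\dots,c_N\in\mathbb R^q$ and $\alpha>0$, there are $\pi_i\in[0,1]$, all but at most $q/\alpha$ of them equal to $1$, such that $\pi_i^2\,c_i^\top\big(\sum_j\pi_j^2c_jc_j^\top\big)^+c_i\le\alpha$ for every $i$.

**(F4)** [21] In a set system of VC dimension $V$, a sample of size $C\delta^{-1}(V\log(2/\delta)+\ell)$ meets every set of measure at least $\delta$, with probability at least $1-e^{-\ell}$.

**(F5)** [22] Given finitely many $x_i\in\mathbb R^d$, one can compute $c_i\ge0$ with $\sum_ic_i\le2d$ and $x_jx_j^\top\preceq\sum_ic_ix_ix_i^\top$ for every $j$.

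## B The Lower Bound: Supplementary Details

Put $\eta=1/d$ and $\theta=\sqrt{2\log d}$.

A *block* consists of $g$ *cells* of $N$ columns each. A *transversal* $I$ contains one column from each cell. We write $x_I=g^{-1/2}\sum_{i\in I}x_i$, and likewise for other vectors indexed by the block.

Under the law $P_0$, the columns of the block are independent standard Gaussians. For $u\in\mathbb R^d$, the law $P_u$ is obtained by *planting* $u$. We draw the block from $P_0$, draw a uniform transversal $I$ and a vector $\zeta\sim\mathcal N(0,I_d)$, and add $(u+\eta\zeta-x_I)/\sqrt g$ to every column in $I$. Afterwards $x_I=u+\eta\zeta$.

By Gram–Schmidt, we may assume that an algorithm's reweighing queries $q_1,q_2,\dots$ are orthonormal. We call the algorithm *$u$-avoiding* if, whatever answers it receives, these queries satisfy $|\langle q_t,u\rangle|\le2\theta$.

**Proof of Theorem 1.** Put $J=T+2$, and suppose that $J<\frac16(d/(\kappa^2\log n))^{1/4}$. In particular $J\le d^{1/4}$ and $n\le e^d$.

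*The instances.* Take $J$ blocks with $g=J$ and $N=\lfloor(n-1)/(2J^2)\rfloor\ge(B+1)^{50}$. They form a matrix $X$ with $n_0=J^2N$ columns. Draw independent standard Gaussian keys $k_0,\dots,k_{J-1}\in\mathbb R^d$. Put $k_J=0$ and $u_j=k_{j-1}-k_j$.

In world $H_j$, given the keys, the blocks are independent. Block $i$ has law $P_{u_i}$ for $i\le j$ and law $P_0$ for $i>j$. The key $k_0$ is public. We call $H_{J-1}$ the *open* world and $H_J$ the *closed* world. Put
$$\beta=4\sqrt{J\log n/d},\qquad \Lambda=2J^{3/2},\qquad\text{so that}\qquad \beta\Lambda\le\frac1{4\kappa}.$$

*The two worlds look alike.* Consider any $(J-1,B+1)$-algorithm that outputs a bit. Call its query $q_t$ *lucky* if $|\langle q_t,k_i\rangle|>\theta$ for some $i\ge t$. Let $L_t$ be the event that $q_t$ is the first lucky query.

A tester that knows the keys can decide $L_t$. It runs the algorithm until $q_t$ is named, and stops before making any lucky query. It therefore makes only unlucky queries among $q_1,\dots,q_{t-1}$, so it is $u_j$-avoiding for every $j\ge t$.

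Condition on the keys and on all blocks other than block $j$. These have the same law in $H_j$ and $H_{j-1}$. Since $\|u_j\|\le d$ with probability at least $1-1/d$, Lemma 4 below gives
$$|H_j(L_t)-H_{j-1}(L_t)|\le2/d\qquad(j\ge t).$$
In $H_{t-1}$, the keys $k_t,k_{t+1},\dots$ are independent of the algorithm's input. Hence $H_{t-1}(L_t)\le2Je^{-\theta^2/2}=2J/d$. Summing over $j$ and $t$, a lucky query occurs with probability at most $4J^2/d$ in both the open and the closed world.

The event that no query is lucky and the output is $1$ is decided by a $u_J$-avoiding tester. Its probabilities in the two worlds thus differ by at most $2/d$. So the probabilities of the output $1$ differ by at most
$$2/d+4J^2/d\le6/\sqrt d.\tag{1}$$

*A solver tells them apart.* By Lemma 3 below, the following hold with probability $1-o(1)$.

- **Open:** some $w^\circ$ has $\langle k_0,w^\circ\rangle=1$ and $\|X^\top w^\circ\|_\infty\le\beta$.
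- **Closed:** every $w$ has $\langle k_0,w\rangle\le\Lambda\|X^\top w\|_\infty$.

We build a data set for each problem and pad it to $n$ points with zeros. A query to any of these data sets is simulated by at most one query of the same kind to $X$.

For (P1), use the points $(x_i,0)$ and $(k_0,1)$. In the open world the optimum is at most $\beta$. In the closed world, every $w$ has loss at least $1/(1+\Lambda)\ge2\kappa\beta$. One more reweighing query tests whether the output has loss at most $\kappa\beta$.

For (P2), use $b=k_0$. By linear programming duality, the optimum is at least $1/\beta\ge4\kappa\Lambda$ in the open world and at most $\Lambda$ in the closed world. One more side query tests whether the output is feasible with $\|\lambda\|_1\le\kappa\Lambda$.

For (P3), use the points $(x_i,\beta)$, $(x_i,-\beta)$ and $(k_0,1)$. The loss is
$$|1-\langle k_0,w\rangle|+2\sum_i\max\{\beta,|\langle x_i,w\rangle|\}.$$
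In the open world its minimum is $2n_0\beta$. In the closed world it is always at least $(2n_0+2)\beta$. Indeed, either $\|X^\top w\|_\infty\ge2\beta$, or the first term is at least $1-2\beta\Lambda\ge2\beta$. One more reweighing query tests whether the output has loss at most $(2n_0+1)\beta$.

In each case the test passes with probability at least $1/10-o(1)$ in one world and $o(1)$ in the other. This contradicts (1). ∎

**Lemma 3.** *The properties Open and Closed hold in their respective worlds with probability $1-o(1)$ as $d\to\infty$.*

*Proof.* In the open world, let $w^\circ$ be the shortest vector with $\langle k_j,w^\circ\rangle=1$ for $0\le j<J$. By (F2), $\|w^\circ\|\le2\sqrt{J/d}$ with probability $1-o(1)$. The vector $w^\circ$ is orthogonal to $u_1,\dots,u_{J-1}$. So, given the keys and transversals, each $\langle x_i,w^\circ\rangle$ is a centered Gaussian of variance at most $\|w^\circ\|^2$. With probability at least $1-2/n$, all of them are at most $2\sqrt{\log n}\,\|w^\circ\|$ in absolute value.

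In the closed world, let $I_j$ and $\zeta_j$ be the choices made in block $j$. The links telescope, giving $k_0=\sum_jx_{I_j}-\eta\sum_j\zeta_j$. With probability $1-o(1)$ we have $\eta\|\sum_j\zeta_j\|\le1/2$, and (F2) applied to the unplanted columns gives $\|w\|\le2\|X^\top w\|_\infty$ for all $w$. Hence $\langle k_0,w\rangle\le(J^{3/2}+1)\|X^\top w\|_\infty$. ∎

### B.1 One Group Is Invisible

For the rest of this appendix, assume $2\le g\le d^{1/4}$, $B\ge d$, $N\ge B^{50}$ and $gN\le e^d$.

**Lemma 4.** *Let $\|u\|\le d$, and fix all columns outside one block. The probabilities that a $u$-avoiding $(g,B)$-algorithm outputs $1$ under $P_u$ and under $P_0$ differ by at most $1/d$.*

*Proof.* We may assume that the algorithm is deterministic and knows the fixed columns. By adding queries, we may assume that it makes exactly $g$ reweighing queries and $B$ side queries.

For $s,u\in\mathbb R^k$, define
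$$L(s,u)=\eta^{-k}\exp\Big(-\frac{\|s-u\|^2}{2\eta^2}+\frac{\|s\|^2}2\Big).$$
Given $I$, planting changes only $x_I$, and under $P_0$ this vector is independent of the deviations $x_i-x_I/\sqrt g$. So the planted law given $I$ has density $L(x_I,u)$ with respect to $P_0$. This density factorizes over any orthogonal decomposition of $\mathbb R^d$.

*Step 1: fix a script.* The *script* of a run lists, for each side query, the bit received or the index of the point read. There are at most $(gN+2)^B\le e^{2B^2}$ scripts. Fix a script $\sigma$, and let $E_\sigma$ be the event that the run has script $\sigma$ and outputs $1$. Call a column *read* if its index occurs in $\sigma$.

In the *scripted run*, least squares queries are answered by the bits of $\sigma$, and all other queries are answered truthfully. If the algorithm asks a side query of the wrong kind or reads the wrong index, we stop it and complete its reweighing queries with directions orthogonal to $u$. The event $E_\sigma$ occurs exactly when the scripted run is not stopped, outputs $1$, and was given only correct bits.

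Let $q_1,\dots,q_g$ be the queries of the scripted run, and extend them to an orthonormal basis. In this basis write $x_i=(z_i,\xi_i)$ and $u=(v,u')$, where $z_i,v\in\mathbb R^g$. Note that $\|v\|_\infty\le2\theta$. Let $\mathcal F$ be the $\sigma$-field generated by the read columns and all the $z_i$.

Each $q_t$ is determined by the read columns and the earlier answers. Rotation invariance and induction on $t$ therefore give two facts under $P_0$. The $z_i$ of the unread columns are independent standard Gaussians. Given $\mathcal F$, so are their $\xi_i$.

*Step 2: the least squares queries.* Condition on $\mathcal F$. All queries of the scripted run are now fixed. The answer to a least squares query $(s,h,f)$ depends on the unread $\xi_i$ only through
$$\sum_is_i\xi_i\xi_i^\top,\qquad\sum_is_iz_{i,t}\,\xi_i\quad(t\le g),\qquad\sum_ih_i\xi_i.$$
Put $\mu(\xi)=(\xi,\xi\xi^\top)$. Then $E_\sigma$ has the form $\{\sum_ic_i\otimes\mu(\xi_i)\in A\}$ for a measurable set $A$ and fixed vectors $c_i$ of dimension at most $B(g+2)\le B^2$.

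Apply (F3) to the $c_i$ with $\alpha=B^{-30}$. Let $\Sigma=\sum_i\pi_i^2c_ic_i^\top$, and let $p_i=(\Sigma^+)^{1/2}\pi_ic_i$, viewed as a vector in the range of $\Sigma$. Then $\|p_i\|^2\le\alpha$ and $\sum_ip_ip_i^\top$ is the identity. Given the $\xi_i$ with $\pi_i=0$, the event $E_\sigma$ depends only on
$$\sum_{\pi_i>0}\pi_i^{-1}p_i\otimes\mu(\xi_i).\tag{2}$$

Call a transversal *admissible* if all its columns are unread and have $\pi_i=1$. This excludes at most $B+B^{32}\le B^{33}$ columns.

Fix an admissible $I$, and plant $u'$ on $I$ in the vectors $\xi_i$. Except with probability $e^{-B^3}$, the planting noise and the original $\xi_i$, $i\in I$, all have norm at most $B^2$. In that case planting moves each of these $\xi_i$ by at most $3B^2$. It therefore shifts (2) by a vector of norm at most $40gB^4\sqrt\alpha\le B^{-9}$.

This shift does not depend on the columns outside $I$. We apply Lemma 6 to the part of (2) outside $I$, whose vectors $p_i$ have second moment matrix at least $1-g\alpha\ge1/2$ times the identity. Averaging over the variables we conditioned on gives
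$$\mathbb E_0\big[L(\xi_I,u')\mathbf 1_{E_\sigma}\mid\mathcal F\big]\ \ge\ (1-B^{-2})\,P_0(E_\sigma\mid\mathcal F)-2e^{-B^3}.\tag{3}$$

*Step 3: the reweighing queries.* We apply Lemma 5 to the $z_i$, with independent dummy values for the read columns, which are excluded anyway. Except with probability $e^{-B^3}$,
$$N^{-g}\sum_{I\text{ admissible}}L(z_I,v)\ \ge\ 1-d^{-3/2}.\tag{4}$$

*Step 4: sum over scripts.* We have
$$P_u(E_\sigma)=N^{-g}\sum_I\mathbb E_0\big[L(z_I,v)\,L(\xi_I,u')\,\mathbf 1_{E_\sigma}\big].$$
Drop the inadmissible terms, which are nonnegative, and use (3) and (4). This gives
$$P_u(E_\sigma)\ge(1-2d^{-3/2})P_0(E_\sigma)-3e^{-B^3}.$$
Summing over at most $e^{2B^2}$ scripts shows that $P_u(\text{output }1)\ge P_0(\text{output }1)-1/d$. The same argument applies to the output $0$. ∎

### B.2 Ordinary Groups Imitate the Planted One

**Lemma 5.** *Let $z_i\in\mathbb R^g$ be independent standard Gaussians indexed by a block. With probability at least $1-e^{-B^3}$, for every $v$ with $\|v\|_\infty\le2\theta$ and every set $Z$ of at most $B^{33}$ indices,*
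$$N^{-g}\sum_{I\cap Z=\emptyset}L(z_I,v)\ge1-d^{-3/2}.$$

*Proof.* Put $\gamma=d^{-3}$, $M=4d^{11}$ and $h_a(z)=\min\{M,e^{\langle a,z\rangle-\|a\|^2/2}\}$. For each cell $\mathcal C$, define
$$\chi_{\mathcal C}(a,f)=\frac1N\sum_{j\in\mathcal C\setminus Z}h_a(z_j)\,e^{\mathrm i\langle f,z_j-a\rangle}.$$
We first show that, with the stated probability,
$$\big|\chi_{\mathcal C}(a,f)-e^{-\|f\|^2/2}\big|\le\gamma\quad\text{for all }\mathcal C,\ Z,\ \|a\|\le2\theta,\ \|f\|\le d^2.\tag{5}$$

Without truncation, each summand has mean $e^{-\|f\|^2/2}$. Truncation changes this mean by at most $e^{\|a\|^2}/M\le d^8/M=\gamma/4$. Omitting $Z$ changes the average by at most $B^{33}M/N\le\gamma/4$.

It remains to bound the sampling error by $\gamma/2$. Except with probability $ge^{-N}$, the average of $\|z_j\|$ in every cell is at most $d$. The cell averages and their means are then $d^{O(1)}$-Lipschitz in $(a,f)$, so it suffices to have error $\gamma/4$ on a net of size $d^{O(g)}$. By Hoeffding's inequality, each net point fails in a given cell with probability at most $4\exp(-cN\gamma^2/M^2)\le4e^{-c'B^{22}}$. This proves (5).

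Now fix $v$ and put $a=v/\sqrt g$, so that $\|a\|\le2\theta$. Since $\|z_I\|^2/2\ge\langle z_I,v\rangle-\|v\|^2/2$,
$$L(z_I,v)\ \ge\ \eta^{-g}e^{-\|z_I-v\|^2/(2\eta^2)}\prod_{j\in I}h_a(z_j).$$
Write the Gaussian factor as a Fourier integral, use $z_I-v=g^{-1/2}\sum_{j\in I}(z_j-a)$, and average over $I$. We obtain
$$N^{-g}\sum_{I\cap Z=\emptyset}L(z_I,v)\ \ge\ (2\pi)^{-g/2}\int_{\mathbb R^g}e^{-\eta^2\|\omega\|^2/2}\prod_{\mathcal C}\chi_{\mathcal C}(a,\omega/\sqrt g)\,d\omega.$$

Put $\varphi=e^{-\|\omega\|^2/(2g)}$. With $\varphi^g$ in place of the product, the right side equals $(1+\eta^2)^{-g/2}\ge1-g/d^2$. For $\|\omega\|\le\sqrt g\,d^2$, the product differs from $\varphi^g$ by at most $g\gamma(\varphi+\gamma)^{g-1}$, by (5). We bound the total error on three regions.

- Where $\|\omega\|\le\sqrt g\,d^2$ and $\varphi\ge g\gamma$, the difference is at most $eg\gamma\varphi^{g-1}$. This contributes at most $eg\gamma(1-1/g)^{-g/2}\le2eg\gamma$.
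- Where $\|\omega\|\le\sqrt g\,d^2$ and $\varphi<g\gamma$, the difference is at most $(2g\gamma)^g$. This contributes at most $(2g\gamma/\eta)^g$.
- Elsewhere we use $|\chi_{\mathcal C}(a,f)|\le\chi_{\mathcal C}(a,0)\le2$. This contributes at most $2^{g+1}\eta^{-g}\Pr\big(\|\mathcal N(0,I_g)\|>d\sqrt g\big)\le e^{-d}$.

Each of these terms, and also $g/d^2$, is $O(d^{-7/4})$. ∎

### B.3 Weighted Moments Do Not Detect Small Shifts

**Lemma 6.** *Let $\xi_i$ be finitely many independent standard Gaussian vectors of dimension at most $d$, and let $\pi_i\in(0,1]$. Let $p_i\in\mathbb R^q$, with $q\le B^2$, satisfy $\|p_i\|^2\le\alpha=B^{-30}$. Suppose the eigenvalues of $\sum_ip_ip_i^\top$ lie in $[1/2,1]$. Put $\Phi=\sum_i\pi_i^{-1}p_i\otimes\mu(\xi_i)$. Then, for every shift $\delta$ with $\|\delta\|\le B^{-9}$ and every measurable set $A$,*
$$\Pr(\Phi+\delta\in A)\ge(1-B^{-2})\Pr(\Phi\in A)-e^{-B^3}.$$

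*Proof.* Both $\Phi$ and $\delta$ lie in the tensor product of $\mathbb R^q$ with the space of pairs (vector, symmetric matrix). This space has dimension $D\le2B^4$. We view an element $\psi$ of it as a linear map $p\mapsto(\psi^1(p),\psi^2(p))$.

Write $\xi=(\xi_i)_i$, and let $\Pi$ multiply the $i$-th component by $\pi_i$. Define
$$\mathcal G(\xi)e=\sum_ip_i\otimes(e_i,\ e_i\xi_i^\top+\xi_ie_i^\top),\qquad\Gamma=\mathcal G\mathcal G^*,\qquad Y(\xi)=\sum_i\pi_ip_i\otimes(\xi_i,\ 2\xi_i\xi_i^\top-2\,\mathrm{Id}).$$
The derivative of $\Phi$ in the direction $\Pi e$ is $\mathcal Ge$. The adjoint is given by $(\mathcal G^*\psi)_i=\psi^1(p_i)+2\psi^2(p_i)\xi_i$.

*A good set.* For unit vectors $\psi,\psi'$ we have
$$\mathbb E\langle\psi,\Gamma\psi\rangle=\sum_i\big(\|\psi^1(p_i)\|^2+4\|\psi^2(p_i)\|^2\big)\in[1/2,4],\qquad\operatorname{Var}\langle\psi,\Gamma\psi'\rangle\le C\sum_i\|p_i\|^4\le C\alpha q.$$
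Also $\langle\psi,Y\rangle$ is centered with variance at most $8$. Apply (F1) with $t=B^4$ to every entry of $\Gamma$ and $Y$. Except with probability $e^{-B^3}$,
$$\|\Gamma-\mathbb E\Gamma\|_{\rm op}\le CDB^4\sqrt{\alpha q}\le1/10,\qquad\|Y\|\le5B^6.$$
Call such $\xi$ *good*. The map $\xi\mapsto\mathcal G(\xi)$ is $2\sqrt\alpha$-Lipschitz into the operator norm, and the derivative of $Y$ has norm at most $2\|\mathcal G\|_{\rm op}$. So within distance $1$ of a good point, the eigenvalues of $\Gamma$ lie in $[1/4,5]$ and $\|Y\|\le6B^6$.

*A flow that cancels the shift.* On this neighborhood, define $\psi(\xi)=\Gamma^{-1}\delta$ and the vector field $U=-\Pi\mathcal G^*\psi$. Since $\|U\|\le2\|\delta\|<1$, the flow of $U$ from a good point stays in the neighborhood for unit time. Let $\Psi$ be its time-one map, which is injective. The derivative of $\Phi$ along $U$ is $-\delta$, so
$$\Phi(\Psi(\xi))+\delta=\Phi(\xi).$$

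Direct differentiation gives
$$\operatorname{div}U-\langle\xi,U\rangle=\langle\psi,Y\rangle-\operatorname{tr}\big(\Pi\mathcal G^*\,\nabla\psi\big),$$
where $\nabla\psi=-\Gamma^{-1}(\nabla\Gamma)\Gamma^{-1}\delta$ is the derivative of $\psi$. The first term is at most $24B^6\|\delta\|$ in absolute value. The operator in the trace has rank at most $D$ and norm at most $C\|\delta\|$. So the whole expression is at most $B^{-2}$ in absolute value.

By Liouville's formula, $\Psi$ multiplies the Gaussian measure of any set of good points by at least $e^{-B^{-2}}$. It maps the good points with $\Phi\in A$ into $\{\Phi+\delta\in A\}$, which proves the lemma. ∎

## C The Upper Bound: Supplementary Details

Put $\ell=C\log(n/\min\{\epsilon,1\})$ with $C$ large. Each randomized step below fails with probability at most $e^{-\ell}$ times a polynomial in $n/\min\{\epsilon,1\}$. There are polynomially many steps, so the total failure probability is at most $1/n$.

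**Proof of Theorem 2.** Consider the dual pair
$$\max\{\langle b,w\rangle:\|X^\top w\|_\infty\le1\}=\min\{\|\lambda\|_1:X\lambda=b\}.\tag{6}$$
The right side is (P2). Problem (P1) is the left side for the points $(x_i,-y_i)\in\mathbb R^{d+1}$ and $b=e_{d+1}$, since a solution $(w,t)$ gives the model $w/t$. If $b$ is outside the span of these points, its orthogonal component gives an exact fit. Lemma 7 reveals this span, so we may work inside it. It suffices to solve both sides of (6) within a factor $1+\epsilon$.

Take $H$ and $R$ from Lemma 7. Substitute $v=H^{1/2}w$, replace $b$ by $H^{-1/2}b$, and let the $a_i$ be the $2n$ vectors $\pm H^{-1/2}x_j$. Then $\|a_i\|\le1$. The constraints already read force $\|v\|\le R$. The optimum therefore lies in $[\|b\|,R\|b\|]$, and $v=b/\|b\|$ attains the lower end.

Put $\tau=\epsilon/3$ and run a binary search on $F$ using Lemma 8. A returned vector, divided by $1+\tau$, is feasible with value at least $F/(1+\tau)$. The answer *infeasible* shows that the left side of (6), restricted to the points read so far, has value below $F$. Solving the dual of this restricted program gives a feasible $\lambda$ with $\|\lambda\|_1<F$.

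After $O(\ell)$ calls, the two ends of the search interval are within a factor $1+\min\{\tau,1\}$. We then hold primal and dual solutions whose values are within a factor $(1+\tau)(1+\min\{\tau,1\})\le1+\epsilon$. The query counts follow from Lemmas 7 and 8, since $K=\tilde O(1+d^{1/4}\epsilon^{-1/2})$. ∎

**Lemma 7.** *With $O(\ell^2)$ reweighing queries and $O(d^2\ell^2)$ point queries, one can find $H=\sum_ic_ix_ix_i^\top$ such that $x_jx_j^\top\preceq H$ for all $j$. The weights $c_i\ge0$ are supported on points that were read, and their sum is at most $R^2:=8d(1+\log_2n)$.*

*Proof.* Start with $U=[n]$. Read $Cd^2\ell$ uniform samples from $U$, and let $H'$ be the matrix that (F5) gives for them. Centered ellipsoids, including degenerate ones, have VC dimension $O(d^2)$. So by (F4), at least half the points of $U$ satisfy $xx^\top\preceq H'$.

One reweighing query with a Gaussian vector in $\ker H'$ identifies, almost surely, the points in the range of $H'$. Another $O(\ell)$ queries with vectors from $\mathcal N(0,H'^+)$ estimate every $x^\top H'^+x$ within a factor $2$.

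Remove from $U$ the points in the range whose estimate is at most $2$. This removes at least half of $U$, and each removed point satisfies $xx^\top\preceq4H'$. After at most $1+\log_2n$ repetitions, $U$ is empty. Let $H$ be four times the sum of the matrices $H'$. ∎

**Lemma 8.** *Run Algorithm 1 with $K=\lceil C\ell\sqrt{R/\tau}\,\rceil$. It either correctly reports that no $v$ with $\|v\|\le R$ and $\langle b,v\rangle\ge F$ satisfies the constraints in $W$, or returns $v$ with $\langle b,v\rangle\ge F$ and all violations at most $\tau$. It uses $O(K\ell)$ reweighing queries and $O(K^2d\ell)$ point queries.*

*Proof.* First analyze the *ideal process*, in which step (c) samples exactly and the sketch is not used.

The successive vectors $v$ are projections of the origin onto shrinking convex sets. So any later vector $v'$ satisfies $\|v'\|^2\ge\|v\|^2+\|v'-v\|^2$. Each point added in step (c) moves $v$ by more than $R/K$, so step (c) runs at most $K^2+K+1$ times in total. Also $\sum_t\|v_t-v_{t-1}\|^2\le R^2$. Hence at least $K/2$ rounds enter the final average, and each of them ends with $\rho\le3R/K$.

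Except with probability $me^{-\ell}$, the point drawn in step (c) has violation within $\ell\rho$ of the largest. So in every averaged round, all violations are at most $3(\ell+1)R/K$.

The vector $v_t$ satisfies every point sampled in step (a). By (F4), applied to halfspaces, the points it violates carry at most a $1/K$ fraction of the weight. The total weight thus stays below $m(1+1/K)^K\le3m$. Consequently, each point is violated in at most $\log_2(3m)$ rounds. Its violation at the average is at most
$$\frac2K\cdot\log_2(3m)\cdot\frac{3(\ell+1)R}K\le\tau.$$

It remains to implement step (c). The values $\langle a_i,v_{t-1}\rangle$ are known, so we can form the estimates
$$E_i=\langle a_i,v_{t-1}\rangle+\tfrac1r\big\langle G^\top a_i,\ G^\top(v-v_{t-1})\big\rangle.$$
Propose $i$ with probability proportional to $e^{E_i/\rho}$, read $a_i$, and accept with probability $\min\{1,\exp((\langle a_i,v\rangle-E_i)/\rho-1)\}$.

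Call the current state *accurate* if $|E_i-\langle a_i,v\rangle|\le\rho$ for all $i$. In an accurate state, each proposal is accepted with probability at least $e^{-2}$, and the accepted index has exactly the ideal distribution. So, given $G$, the real and ideal processes can be coupled to agree up to the first inaccurate state.

The ideal trajectory is independent of $G$. Since $\rho\ge\|v-v_{t-1}\|/\sqrt K$, Bernstein's inequality shows that each of its states is inaccurate with probability at most $2me^{-cr/K}\le2me^{-\ell}$. The two processes therefore agree throughout, except with the probability allowed above. Stopping each draw after $C\ell$ proposals adds a failure probability of $e^{-\ell}$ per draw and gives the stated number of point queries. ∎
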